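# Learning in a Large World: How Many Options a Lattice Needs for Arbitrary Rewards

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A library of options is useful only if it keeps helping when the reward changes. Chaganty, Gaur and Ravindran gave each state of a lattice one small world option, and argued that any task then takes polylogarithmically many decisions. We study what is possible when rewards are arbitrary. Consider a deterministic lattice with $N$ states in fixed dimension $r$, a library of $dN$ options with fixed endpoints ($d\ge1$), and an agent that is greedy with respect to the optimal value function. For $r\ge3$, the best library needs $\Theta(N/d^{r/(r-2)})$ decisions on its worst task, up to an additive $O(\log N)$. Thus one option per state, however chosen, saves only a constant factor over the trivial bound of $N$. If the library is drawn at random after the task is fixed, the leading term becomes its square root. In the plane, both answers lie between $\Omega(N^{c/d})$ and $O(dN^{C/d})$, and small world options leave, with high probability, a task needing $\Omega(N)$ decisions. These lower bounds use three reward levels, and hold for every agent that never lowers its value, even one that knows the whole task.

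**Categories and Subject Descriptors:** I.2.8 [Artificial Intelligence]; G.2.2 [Graph Theory]

**General Terms:** Theory, Algorithms

**Keywords:** reinforcement learning, options, small worlds, lower bounds, local search

## 1. INTRODUCTION

An option [17] lets a reinforcement learning agent replace many primitive steps by one decision. Options are meant to be reused, so they must usually be chosen before the reward is known. Chaganty, Gaur and Ravindran [6] proposed a simple choice: give every state one option whose endpoint follows Kleinberg's small world distribution [13]. They argued that on a lattice with $N$ states, an agent following its value function then solves any task in $O(\log^2N)$ decisions.

Their argument needs the logarithm of the value to behave like lattice distance from the goal. This is so when only the goal is rewarded. It fails when the reward also marks some states as hazardous, since the good route may then wind through much of the domain. We ask whether a better library can handle all tasks, and how large it must be.

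Table 1 summarises our answer. The lower bounds allow any placement of the options, including many at one state, and allow the agent to plan with full knowledge of the task. The upper bounds are attained by the plain greedy agent.

| | One library for all tasks | Random library, task fixed in advance |
|---|---|---|
| $r\ge3$ | $\Omega(M)$ and $O(M+\log N)$ | $\Omega(\sqrt M)$ and $O(\sqrt M+\log N)$ |
| $r=2$ | $\Omega(N^{c/d})$ and $O(dN^{C/d})$ | $\Omega(N^{c/d})$ and $O(dN^{C/d})$ |

**Table 1:** Decisions on the worst task with $dN$ options, $d\ge1$, on a deterministic $r$-dimensional lattice. Here $M=N/d^{r/(r-2)}$, and the right column counts expected decisions.

Work on small worlds has mostly fixed the metric and varied the goal. In that setting there are tight $\Omega(\log^2N)$ bounds for uniformly augmented grids [8], and superpolylogarithmic lower bounds for specially built graphs [9]. Jinnai et al. [12] study the computational hardness of choosing options for a given task.

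The closest lower bounds we know come from local search, which also hides long paths in lattices. Finding a local maximum takes $\Theta(N^{1-1/r})$ deterministic queries [2, 15]. Randomised algorithms need $\Omega(\sqrt N)$ queries for $r\ge4$ and $\Omega(\sqrt{N/\log N})$ for $r=3$ [18], and $\Omega(N^{1/2-\delta})$ for $r=2$ and any $\delta>0$ [16]. These bounds apply to a greedy agent with boundedly many options at each state. They do not apply to an agent that knows the task, or to a library with large hubs. Nor can they give a linear bound, since $O(N^{1-1/r})$ queries suffice. For $r\ge3$, we raise the worst-case bound from $N^{1-1/r}$ to the optimal order $N$, remove both restrictions, and find the dependence on the budget.

Route planning faces a similar problem when shortcuts are chosen before edge weights. Multi-level overlays [7] are the standard construction, and Blum and Storandt [3] prove separator lower bounds for two-hop labels. When the weights are known, $O(N)$ shortcuts give $\widetilde O(\sqrt N)$ hops, which is optimal for general graphs [4]. We show that when they are not, $\Omega(N)$ hops are needed already on the cubic lattice.

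Our main tool is a planar theorem: a sparse set of extra edges can always be avoided by a corridor that fills a constant fraction of the area. Its proof combines a stopping-time decomposition in the manner of Calderón and Zygmund [5] with Haxell's theorem on independent transversals [10]. We then fold the plane at random into higher dimensions, in such a way that few options survive.

Section 2 fixes the model. Section 3 proves the lower bounds, and Section 4 gives the libraries that match them. Section 5 returns to small world options and considers noise. Section 6 lists what remains open, and Appendix A proves the planar theorem.

## 2. BACKGROUND

Write $[n]=\{0,\dots,n-1\}$. The states are $S=[n]^r$, with $n\ge2$ and $N=n^r$. A primitive action moves to a lattice neighbour or stays in place. Actions are deterministic except in Section 5.2. Fix any discount $\gamma\in(0,1)$. A *task* consists of a start state and a reward $R:S\to[0,1]$, and $V$ denotes its optimal value function. Constants may depend on $r$, but not on $n$, $d$ or $\gamma$.

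As in [6], a *path option* starts at one state and ends at another. A *library* $O$ is a set of such ordered pairs. We use only the endpoints, so an option's internal policy may even be adapted to the task. A *move* is a lattice step or an option, and costs one decision. A *route* is a sequence of moves.

The *greedy agent* moves to a state of highest value among those one move away, breaking ties by a fixed order. It stops when no move increases $V$, at which point staying is optimal. This is the agent of [6] with exploration switched off. It never repeats a state, so it makes fewer than $N$ decisions.

*Definition 1.* A *corridor task* is given by a connected set $W\subseteq S$ and distinct states $s,g\in W$. The start is $s$. The reward is $1$ at $g$, is $(1+\gamma)/2$ elsewhere in $W$, and is $0$ outside $W$. The *hop count* $h_O$ is the least number of moves in a route from $s$ to $g$ all of whose states lie in $W$.

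**Lemma 1.** *In a corridor task, $g$ is the only local maximum of $V$. An agent needs at least $h_O$ decisions to reach $g$ if it never lowers its value, or if it maximises its return.*

*Proof.* Let $\bar V=1/(1-\gamma)-V$, the least discounted cost when each state costs $1-R$. Walking to $g$ inside $W$ and staying there shows that $\bar V<1/2$ on $W$. Outside $W$ we have $\bar V\ge1$. So neither kind of agent leaves $W$.

From any $u\ne g$, a walk to $g$ (inside $W$ if $u\in W$) costs less than staying at $u$ for ever. By the Bellman equation, some neighbour of $u$ has smaller $\bar V$. ∎

*Example 1.* Let $W$ be one row of the planar lattice. Along this row $V$ varies by less than $1/2$, although the distance to the goal varies by order $n$. So $\log V$ is not comparable with distance, as the analysis in [6] requires. Only options with both ends in the row can shorten a safe route.

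## 3. HARD TASKS FOR EVERY LIBRARY

A *chord* is an unordered pair of distinct points. Given a set of chords, $\deg(X)$ is the number of chord endpoints in $X$, counted with multiplicity. A *chain* is a sequence of disjoint lattice squares of equal size, in which consecutive squares abut along a whole side.

**Theorem 1.** *Let $U\subset\mathbb Z^2$ be the union of a chain of $L\times L$ squares, where $L\ge16$ is a power of two. Let $H$ be a set of chords on $U$ with $\deg(Q)\le2^{-18}L^2$ for every square $Q$ of the chain. Then there are a connected set $W\subseteq U$ and a surjection $\iota:W\to\{1,\dots,T\}$, with $T\ge|U|/512$, such that*
$$|\iota(u)-\iota(v)|\le1\quad\text{whenever } u,v\in W \text{ and either } \{u,v\}\in H \text{ or } \|u-v\|_\infty\le2 .$$

*Proof.* The difficulty is that chord endpoints may form walls which every long corridor must cross. We subdivide squares in the order of a space-filling curve, and stop in a square just before it becomes too congested to cross. We cross it with straight lanes, and bar later lanes from the far ends of their chords. This can congest other squares, but the total area lost is proportional to $|H|$, with no loss from the number of scales. Appendix A gives the full proof. ∎

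When the task must be chosen without seeing the library, we use a random line instead. Counting shortcuts against a family of straight paths is an idea familiar from Hesse [11].

**Lemma 2.** *For $k\ge4$ there is a random connected set $\Lambda\subseteq[k]^2$, meeting every column, with the following property. Fix a chord set $H$ and $\rho\ge1$. Allow steps within $\Lambda$ that follow a chord or change the column by at most $\rho$. The least number of steps from the first column to the last has expectation at least $(k-1-64|H|/k)/\rho$.*

*Proof.* Take independent uniform $\phi\in[0,1/4]$ and $\psi\in[0,k/4]$, and put
$$\Lambda=\{(x,y)\in[k]^2:\ \phi x+\psi\le y<\phi x+\psi+2\}.$$
Each column contains two adjacent points of $\Lambda$, and consecutive columns share a row. So $\Lambda$ is connected.

Consider two points whose columns differ by $j\ge1$. Both lie in $\Lambda$ only for $(\phi,\psi)$ in a parallelogram of area $4/j$, which has probability at most $64/(kj)$. A chord between them spans $j$ of the $k-1$ gaps between columns. Hence the expected number of gaps spanned by chords inside $\Lambda$ is at most $64|H|/k$. The remaining gaps must be crossed by the other steps, at most $\rho$ at a time. ∎

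To use these results in higher dimensions, we fold a square into a cube. Such embeddings are classical [14], and we give a short explicit one.

**Lemma 3.** *Let $r\ge3$, let $\sigma\ge2$ be an integer, and put $t=\sigma^2$ and $k=\sigma^r$. There is a bijection $f:[k]^2\to[t]^r$ that sends adjacent points to points at $\ell_\infty$-distance at most $2$.*

*Proof.* Let $q=\lfloor r/2\rfloor$. Map $(x,y)$ to the residues modulo $t$ of $\lfloor x/t^j\rfloor$ and $\lfloor y/t^j\rfloor$, for $0\le j<q$. These determine $x'=x\bmod t^q$ and $y'=y\bmod t^q$, and hence determine $(x,y)$ if $r$ is even.

If $r$ is odd, append the residue of $\lfloor(x+\sigma y)/t^q\rfloor$. Write $x=x'+t^qx''$ and $y=y'+t^qy''$ with $x'',y''\in[\sigma]$. The last coordinate is
$$\lfloor(x'+\sigma y')/t^q\rfloor+x''+\sigma y''\pmod{\sigma^2},$$
which determines $x''$ and $y''$. As $k^2=t^r$, the map is a bijection in both cases.

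A unit step changes each coordinate by at most one modulo $t$, since $\sigma\le t^q$. Finally, replace each residue $z\in[t]$ by $2z$ if $z<t/2$, and by $2(t-z)-1$ otherwise. This permutation of $[t]$ sends cyclic neighbours to integers at distance at most two. ∎

Call two sets of states *linked* if they intersect, or if some move goes from one to the other. From now on, for $r\ge3$ and $d\ge1$, put
$$M=N/d^{\,r/(r-2)} .$$

**Lemma 4.** *Let $r\ge3$, and let $M$ exceed a suitable constant. There are a power of two $k\ge64$ with $k^2=\Omega(M)$, and random connected sets $X_\alpha\subseteq S$ for $\alpha\in[k]^2$, with the following properties.*

1. *Each $X_\alpha$ contains a marked state $p_\alpha$, and the marked states are distinct.*
2. *If $\alpha$ and $\beta$ are adjacent, then $X_\alpha$ and $X_\beta$ intersect.*
3. *Fix any library with $|O|\le dN$. Let $H$ consist of the pairs $\{\alpha,\beta\}$ with $\|\alpha-\beta\|_1\ge3$ for which $X_\alpha$ and $X_\beta$ are linked. Then $\mathrm E|H|\le2^{-19}k^2$.*

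*The law of the sets does not depend on $O$.*

*Proof.* Let $a=\lceil(Kd)^{1/(r-2)}\rceil$ for a large constant $K$. Let $\sigma$ be the largest power of two with $\sigma^2a\le n$, and take $t,k,f$ from Lemma 3. Then
$$k^2=t^r\ge N/(4a)^r=\Omega(M),$$
and $\sigma\ge4$ once $M$ is large enough.

Choose the $p_\alpha$ independently, with $p_\alpha$ uniform in the cell $af(\alpha)+[a]^r$. For each edge $\alpha\beta$ of $[k]^2$, oriented arbitrarily, join $p_\alpha$ to $p_\beta$ by the lattice path that corrects coordinates $1,\dots,r$ in turn. Let $X_\alpha$ be the union of the at most four paths at $p_\alpha$. Properties 1 and 2 follow.

For a state $z$ to lie on the $i$th segment of a given path, $r-1$ independent random coordinates must take prescribed values. So $z$ lies on the path with probability at most $ra^{1-r}$. Also, $z\in X_\alpha$ is possible only if the cell of $z$ has index within $\ell_\infty$-distance two of $f(\alpha)$. Therefore
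$$\sum_\alpha\Pr(z\in X_\alpha)\le4r\,5^ra^{1-r}.$$

The set $X_\alpha$ depends only on the marks of $\alpha$ and its neighbours. Thus $X_\alpha$ and $X_\beta$ are independent when $\|\alpha-\beta\|_1\ge3$. At most $(d+2r+1)N$ ordered pairs of states are equal or form a move. Summing over these pairs,
$$\mathrm E|H|\le(d+2r+1)N\,(4r\,5^r)^2a^{2-2r}=O(d\,a^{2-r}k^2)=O(k^2/K).$$
The implied constants do not depend on $K$, so a large $K$ gives property 3. ∎

**Theorem 2.** *Let $r\ge3$ and $d\ge1$.*

*(a) Every library of at most $dN$ options has a corridor task with $h_O=\Omega(M)$.*

*(b) There is a distribution on corridor tasks under which every such library has $\mathrm E\,h_O=\Omega(\sqrt M)$.*

*Proof.* If $M$ is bounded, any corridor task will do, since $h_O\ge1$. Otherwise apply Lemma 4.

For a connected set $W'\subseteq[k]^2$ and distinct $\alpha_0,\alpha_1\in W'$, consider the corridor
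$$W=\bigcup_{\alpha\in W'}X_\alpha,\qquad s=p_{\alpha_0},\qquad g=p_{\alpha_1}.$$
It is connected by property 2. Given a route from $s$ to $g$ in $W$, label each of its states by some $\alpha\in W'$ whose set contains it, using $\alpha_0$ first and $\alpha_1$ last. Successive labels have linked sets. So they form a chord of $H$, or are within $\ell_1$-distance two.

For (a), fix an outcome with $|H|\le2^{-19}k^2$. Theorem 1, applied to the single square $[k]^2$, gives $W'$ and $\iota$. Choose $\alpha_0,\alpha_1$ with $\iota(\alpha_0)=1$ and $\iota(\alpha_1)=T$. Each move changes $\iota$ by at most one, so $h_O\ge k^2/512-1=\Omega(M)$.

For (b), let $W'$ be an independent copy of $\Lambda$, with $\alpha_0$ and $\alpha_1$ in its first and last columns. Lemma 2 with $\rho=2$ gives
$$\mathrm E\,h_O\ge\tfrac12\bigl(k-1-64\,\mathrm E|H|/k\bigr)\ge k/4 .\qquad∎$$

By averaging, part (b) shows that every random library of this size has a fixed task with expected hop count $\Omega(\sqrt M)$.

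Part (a) can be restated without rewards. *For $r\ge3$ and any $dN$ shortcut edges, there are edge weights on the lattice and two vertices between which every $A$-approximate shortest path has $\Omega(M)$ edges.* Here each shortcut is weighted by the true distance between its ends, and $A\ge1$ is arbitrary. To see this, count each shortcut as two options. Give weight $1$ to lattice edges inside $W$ and weight $AN$ to the rest. A path from $s$ to $g$ that visits a vertex outside $W$ is then too long.

In the plane, the planar results apply directly.

**Theorem 3.** *Let $r=2$.*

*(a) Every library of at most $2^{-21}N$ options has a corridor task with $h_O=\Omega(N)$.*

*(b) For $d\ge1$ there is a distribution on corridor tasks under which every library of at most $dN$ options has $\mathrm E\,h_O\ge\frac14N^{1/(2050d)}$.*

*Proof.* For (a), we may assume that $n$ is large. Apply Theorem 1 to a square whose side is a power of two exceeding $n/2$, taking the options inside it as chords.

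For (b), let $J=\lceil1024d\rceil$ and $b=\lfloor n^{1/J}\rfloor$. If $b<4$, the claim follows from $h_O\ge1$. Otherwise choose $i\in[J]$ uniformly, and put $\rho=b^i$ and $k=b^{i+1}$. Choose uniformly one of $\lfloor n/k\rfloor^2\ge N/(4k^2)$ disjoint $k\times k$ squares. Let the corridor be a copy of $\Lambda$ in this square, running from its first column to its last.

Let $H$ consist of the options inside the square whose horizontal span exceeds $\rho$. These spans lie in $(b^i,b^{i+1})$, so each option can count for only one $i$. Hence $\mathrm E(|H|/k^2)\le4d/J\le1/256$. Lemma 2 gives
$$\mathrm E\,h_O\ge b\;\mathrm E\bigl(1-1/k-64|H|/k^2\bigr)\ge b/2\ge\tfrac14N^{1/(2J)},$$
and $2J\le2050d$. ∎

## 4. OPTIONS FROM WALLS

The matching libraries adapt known ideas: the boundary cliques of multi-level overlays [7], separator-based local search [15], and Aldous's random sampling [1]. What we must check is that a memoryless greedy agent uses them correctly.

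A *$b$-box* is a set $S\cap\prod_{i=1}^r[j_ib,(j_i+1)b]$ with $0\le j_i<\lceil n/b\rceil$. A state is a *$b$-wall* if one of its coordinates is divisible by $b$. The boundary $\partial Q$ of a $b$-box $Q$ consists of its $b$-walls, and the rest of $Q$ is its *interior*.

**Algorithm 1** Wall Options

**Require:** scales $1=b_0<b_1<\dots<b_J\le n$, each dividing the next

1. For $i=1,\dots,J$ and each $b_i$-box $Q$, add an option for every ordered pair of distinct states in $\partial Q$.
2. *(Random version only.)* For each $b_J$-box $Q$, independently choose a uniformly random $b_J$-box $\pi(Q)$. Add all options from $\partial Q$ to $\partial\pi(Q)$.

There are $O(N/b^r)$ boxes at scale $b$, each with $O(b^{r-1})$ boundary states. So either version has $O(N\sum_{i\ge1}b_i^{r-2})$ options.

**Lemma 5.** *Let $m=\lceil n/b_J\rceil^r$ and $\Sigma=\sum_{i=1}^J(b_i/b_{i-1})^r$. On every task, the greedy agent makes at most $2m+4\Sigma$ decisions. With the random version it makes $O(\sqrt m)+4\Sigma$ decisions in expectation.*

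*Proof.* Values strictly increase along the trajectory. Let $Q$ be a box at one of the scales $b_1,\dots,b_J$. One move after visiting $\partial Q$, the agent's value is at least $\max_{\partial Q}V$. Hence it visits $\partial Q$ at most twice.

A move with one end in the interior of $Q$ has its other end in $Q$. Indeed, options of the same or larger scales do not touch that interior, and any smaller box meeting it lies in $Q$. So if the agent enters the interior, it does so from $\partial Q$. It can then never return to $\partial Q$, and so never leaves.

It follows that the visited states which are not $b_i$-walls lie in at most two $b_i$-boxes: the initial one and the final one. Among these states, at most $4(b_i/b_{i-1})^r$ are $b_{i-1}$-walls. For $i>1$ this follows by counting two visits for each smaller box, and for $i=1$ by counting states. Every state is a $b_0$-wall, so at most $4\Sigma$ visited states are not $b_J$-walls. At most $2m$ visited states are $b_J$-walls.

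For the random version, rank the $b_J$-boxes by $\max_{\partial Q}V$, and call the top $\lceil\sqrt m\rceil$ of them *good*. Reveal $\pi(Q)$ when the agent first reaches $\partial Q$. Each revealed box is good with probability at least $1/\sqrt m$, given the past. So the expected number of visits to $b_J$-walls before the first success is at most $2\sqrt m$. One move after that success, the agent's value is at least the boundary maximum of every box that is not good. All its later visits to $b_J$-walls are therefore on good boxes, and there are at most $2\lceil\sqrt m\rceil$ of them. ∎

**Theorem 4.** *Let $d\ge1$, and allow at most $dN$ options.*

*(a) For $r\ge3$, some library lets the greedy agent finish every task in $O(M+\log N)$ decisions. Some random library lets it finish each fixed task in $O(\sqrt M+\log N)$ expected decisions.*

*(b) For $r=2$, some library lets it finish every task in $O(dN^{C/d})$ decisions, for an absolute constant $C$.*

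*Proof.* For (a), use scales $b_i=2^i$ up to $a=b_J$. The library has at most $C_1Na^{r-2}$ options for a constant $C_1$. Take the largest power of two $a\le n$ with $C_1a^{r-2}\le d$. If $a\ge2$, then $m=O(M+1)$ and $\Sigma=O(\log N)$, and Lemma 5 applies.

If no such $a\ge2$ exists, then $d=O(1)$, and the empty library gives the first bound. For the second, give each state one uniformly random option. The last paragraph of the proof of Lemma 5, with single states in place of boxes, gives $O(\sqrt N)$.

For (b), each scale costs at most $CN$ options. Put $J=\lfloor d/C\rfloor$ and $b=\lceil n^{1/(J+1)}\rceil$. Use those scales $b,b^2,\dots,b^J$ that do not exceed $n$. Lemma 5, or the trivial bound when $J=0$, gives $O((J+1)b^2)=O(dN^{C/d})$ decisions. ∎

## 5. CONSEQUENCES FOR SMALL WORLD OPTIONS

Theorems 2–4 give the price of the guarantee sought in [6]. The smallest library with which the greedy agent finishes every task in $O(\log^2N)$ decisions has size
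$$\Theta\!\left(\frac{N\log N}{\log\log N}\right)\ \text{ if } r=2,\qquad\qquad\Theta\!\left(N\Bigl(\frac{N}{\log^2N}\Bigr)^{1-2/r}\right)\ \text{ if } r\ge3 .$$

### 5.1 Inverse Square Options

For $r\ge3$, Theorem 2 already shows that every outcome of the small world construction leaves a task needing $\Omega(N)$ decisions. The plane requires a separate argument.

**Theorem 5.** *Let $r=2$. Let each state $u$ independently receive one option, ending at $v\ne u$ with probability proportional to $\|u-v\|_1^{-2}$. With probability $1-o(1)$, some corridor task has $h_O=\Omega(N)$.*

*Proof.* Let $L$ be the power of two in $[\ln n,2\ln n)$, and let $K$ be a large constant. Pack the lattice with a $\lfloor n/L\rfloor\times\lfloor n/L\rfloor$ array of $L\times L$ squares. Take every $K$th row of squares, and join successive rows by columns of squares, alternately at the right and left ends. This is a chain whose union has $|U|\ge N/(4K)$.

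For $t\ge KL$, a ball of radius $t$ contains $O(t^2/K)$ points of $U$. Summing over dyadic distances gives, for every $u$,
$$\sum_{v\in U\setminus\{u\}}\|u-v\|_1^{-2}=O\bigl(\ln(KL)+(\ln n)/K\bigr),$$
with an absolute implied constant. Every state has at least $j$ states at distance $j$ for $1\le j\le(n-1)/2$. So every normalising constant is at least $\frac12\ln n$ for large $n$.

Take as chords the options with both ends in $U$. For a square $Q$ of the chain, let $Y$ count their endpoints in $Q$, so that $\deg(Q)\le Y$. Then
$$\mathrm E\,Y=O\bigl(L^2(1/K+\ln(KL)/\ln n)\bigr).$$
This is at most $2^{-18}L^2/6$ if $K$, and then $n$, are large enough.

The variable $Y$ is a sum of independent terms in $\{0,1,2\}$, one for each state. Chernoff's bound gives $\Pr(Y>2^{-18}L^2)\le e^{-\Omega(L^2)}=o(1/N)$. So with probability $1-o(1)$ every square meets the hypothesis of Theorem 1, which gives $h_O\ge|U|/512-1$. ∎

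### 5.2 Sensitivity to Noise

Local noise weakens the bound for $r\ge3$ by at most a polylogarithmic factor. Give the primitive actions any transition probabilities, and fix $0<\epsilon<1/2$. Suppose that at each decision, whatever the past, the greedy move is carried out with probability at least $1-\epsilon$. Otherwise the agent goes to some lattice neighbour or stays. This covers slips and exploration among primitive actions. It does not cover exploration by randomly chosen options.

**Theorem 6.** *Let $r\ge3$. In this model, every library of $O(N)$ options has a task whose value function has a unique local maximum, such that with probability at least $1-1/N$ the agent needs $\Omega(N/\log^{2r^2/(r-2)}N)$ decisions to reach it. The constant may depend on $\epsilon$.*

*Proof.* Put $z=(1-\epsilon)/\epsilon$ and $\kappa=\lceil3\log_zN\rceil$. Let $O'$ contain every pair of distinct states $(u',v')$ that lie within distance $\kappa$ of $u$ and $v$ respectively, for some move $(u,v)$. Then $|O'|=O(\kappa^{2r}N)$. Theorem 2(a) gives $(W,s,g)$ with $h_{O'}=\Omega(N/\kappa^{2r^2/(r-2)})$.

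For $u\in W$, let $F(u)$ be minus the distance from $u$ to $g$ within $W$. For $u\notin W$, let $F(u)=-N\operatorname{dist}(u,W)$. The only local maximum of $F$ is $g$. Moreover, $F$ solves the Bellman optimality equation for the reward
$$R(u)=F(u)-\gamma\max_a\sum_vP(u,a,v)F(v).$$
Rescaling $R$ into $[0,1]$ changes $F$ by an increasing affine map, which does not affect the agent.

Start the agent at $s$, stop it at $g$, and let $D_t$ be its distance from $W$ at time $t$. A greedy move lowers a positive $D_t$ by at least one, and keeps a zero $D_t$ at zero. Any other step raises $D_t$ by at most one. Since $(1-\epsilon)/z+\epsilon z=1$ and $1-\epsilon+\epsilon z\le2$, the process $z^{D_t}-t$ is a supermartingale. By optional stopping, $D_t$ reaches $\kappa$ within $N$ steps with probability at most $(N+1)z^{-\kappa}\le1/N$.

If it does not, replace each visited state by a fixed nearest point of $W$. After removing repetitions, this gives a route in $W$ for the library $O'$. So reaching $g$ takes at least $h_{O'}$ decisions. ∎

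## 6. CONCLUSIONS AND FUTURE WORK

Small world options prepare an agent for a change of goal, but not for an arbitrary change of reward. In three or more dimensions, no library of linear size improves the worst case by more than a constant factor, and larger libraries obey the law $N/d^{r/(r-2)}$. The plane is the critical case, because every scale of walls costs the same number of options there.

Our planar bounds determine the exponent only up to a constant factor. We prove a linear bound in the plane for small world options and for all libraries of at most $2^{-21}N$ options. We do not know whether it holds for every library with one option at each state. Such a proof would have to use the limit at each state, since Theorem 4(b) saves a power of $N$ with $O(N)$ options in total. It would also be interesting to treat agents that explore by taking random long options.

## APPENDIX

## A. CORRIDORS

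Here we prove Theorem 1. We use one published result.

**Haxell's theorem** [10]. *Let a graph have maximum degree at most $\Delta$, where $\Delta\ge1$ is an integer. Suppose its vertices are partitioned into classes of size at least $2\Delta$. Then some independent set contains one vertex from each class.*

**Refining the chain.** Split every square of a chain into four *children*. These can be ordered as a chain that passes through the parents one after another. To see this, suppose we enter a parent at a given child. The two ways round the parent end at the two children adjacent to the first, and between them these touch all four sides. So we can finish beside the next parent, and continue with the child across the common side.

Fix such orders for all sides $\ell=L,L/2,\dots,16$, which we call *levels*. Every square is then an interval in the order at level $16$.

**Lanes.** In a square of side $\ell$, measure coordinates from the lower left corner. Intervals below contain integers only.

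- A *horizontal lane* is a segment $[\ell/8,7\ell/8)\times\{y\}$ with $y\in[\ell/8,3\ell/8)$. *Vertical lanes* are defined symmetrically.
- For two squares side by side, a *joining lane* is a segment $[\ell/8,15\ell/8)\times\{y\}$, in the coordinates of the left square, with $y$ in the same range. Stacked squares are treated symmetrically.

Each such family of $\ell/4$ disjoint lanes is a *bundle*. Its *support* is its square or pair of squares. A horizontal and a vertical lane of one square always meet, and we call their union a *cross*. We need three facts.

- **(L1)** Every point within $\ell_\infty$-distance two of a lane lies in its support, since $\ell/8\ge2$.
- **(L2)** A joining lane meets every cross of each of its two squares.
- **(L3)** If $\ell\ge32$, each of those two squares has a child all of whose crosses meet the joining lane.

For (L3), suppose the joining lane is horizontal, and take the lower right child. Its vertical lanes have columns in $[9\ell/16,11\ell/16)$ and cover the rows $[\ell/16,7\ell/16)$. So each meets the joining lane. The vertical case is symmetric.

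**The construction.** We process the levels from $L$ down to $16$, *committing* lanes as we go. At any time, $F$ is the set of points joined by a chord to a point of a committed lane. Some squares at each level are *live*, and at level $L$ all are. We maintain that at the start of level $\ell$ every live square $Q$ satisfies
$$\deg(Q)\le2^{-11}\ell^2,\qquad|F\cap Q|\le\ell/32.\tag{1}$$
This holds at level $L$ by hypothesis.

*Step 1: select lanes.* Consider the two bundles of each live square, and the joining bundle of each consecutive pair of live squares. In a bundle with support $Z$, discard the lanes that meet $F$. By (1), there are at most $\ell/16$ of these. Discard also the lanes $\mu$ that violate
$$\deg(\mu)\le16\deg(Z)/\ell.\tag{2}$$
There are at most $\ell/16$ of these, because the lanes are disjoint. At least $\ell/8$ lanes remain, and by (1) and (2) each has $\deg(\mu)\le\ell/64$.

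Say that two remaining lanes of different bundles *conflict* if a chord joins a point of one to a point of the other. A point lies in the supports of at most four bundles at this level, and hence on at most four lanes. So each lane conflicts with at most $\ell/16$ others. By Haxell's theorem, we can select one lane from every bundle with no conflicts.

*Step 2: close squares.* To *close* a live square is to commit the selected lanes of all bundles whose support contains it, updating $F$. First close the children of the previous level's buffers, defined in Step 3, and call these squares *forced*. If $\ell=16$, close all other live squares and finish. Otherwise:

- Close each remaining live square with $\deg(Q)>2^{-13}\ell^2$, and call it *heavy*.
- While some remaining live square has $|F\cap Q|>\ell/64$, close it and call it *crowded*.

*Step 3: subdivide.* The live squares that were not closed are *open*. An open square is a *buffer* if it is consecutive to a closed square of the same level. The live squares of the next level are the children of the open squares. An open square has $\deg(Q)\le2^{-13}\ell^2$ and $|F\cap Q|\le\ell/64$, so its children satisfy (1).

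Let $W$ be the union of the committed lanes. The closed squares of all levels partition $U$, and each contains a committed cross.

**$W$ is connected.** Every committed lane meets the cross of a closed square. So it suffices to connect the crosses of two closed squares $Q,Q'$ that are consecutive in this partition.

Suppose $Q$ has side $\ell$ and $Q'$ is no larger. Let $P$ be the square of side $\ell$ containing $Q'$. It is live and consecutive to $Q$, so their joining lane is committed. If $P=Q'$, we are done by (L2).

Otherwise $P$ is a buffer, and $Q'$ is one of its four children, all of which are closed. Their crosses are connected to each other by their own joining lanes. By (L2) and (L3), the lane joining $Q$ to $P$ meets the cross of $Q$ and the cross of one of these children.

**The index.** Define the *blocks* to be the buffers together with the closed squares that are not forced. They partition $U$, and each meets $W$. Number them $1,\dots,T$ in chain order, and let $\iota(u)$ be the number of the block containing $u$.

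The support of a committed lane consists of one square or two consecutive squares, each closed or a buffer. It therefore lies within one block or two consecutive blocks. By (L1), $|\iota(u)-\iota(v)|\le1$ whenever $u,v\in W$ and $\|u-v\|_\infty\le2$.

No chord joins two different committed lanes. Lanes of the same level do not conflict, and a lane of a later level avoids $F$. So a chord with both ends in $W$ lies within a single lane, and again $|\iota(u)-\iota(v)|\le1$.

**Counting blocks.** The blocks of side greater than $16$ are the heavy squares, the crowded squares and the buffers. We bound their areas in turn.

The heavy squares are disjoint, so their total area is at most $2^{13}\deg(U)$.

For a committed lane $\mu$, write $\ell_\mu$ for its level, $Z_\mu$ for its support, and $\Gamma(\mu)$ for the set of points joined to it by a chord. When a crowded square $Q$ of side $\ell$ was closed, all committed lanes had level at least $\ell$. Hence
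$$\ell^2<64\,\ell\,|F\cap Q|\le64\sum_\mu\ell_\mu\,|\Gamma(\mu)\cap Q| .$$
Sum over the disjoint crowded squares and use (2). Their total area is at most
$$64\sum_\mu\ell_\mu\deg(\mu)\le1024\sum_\mu\deg(Z_\mu).$$
A point lies in the supports of at most six committed lanes: four at the level where its square is closed, and two at the level, if any, where its square is a buffer. So the crowded area is at most $6144\deg(U)$. The heavy and crowded squares together thus have area
$$A\le2^{14}\deg(U)\le|U|/16 .$$

Let $c_\ell$ count the heavy and crowded squares at level $\ell$, and let $e_\ell$ count the buffers, with $e_{2L}=0$. Every buffer is consecutive to a heavy, crowded or forced square. Forced squares come in runs of four, one run for each buffer of the previous level, and a run has at most two outside neighbours in the chain. Therefore
$$e_\ell\le2c_\ell+2e_{2\ell}.$$
Multiply by $\ell^2$ and sum over $\ell\ge32$. The total buffer area $B$ satisfies $B\le2A+B/2$, so $B\le4A$.

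Blocks of side greater than $16$ thus cover at most $5A\le5|U|/16$ points. More than half of $U$ is covered by blocks of side $16$, and so $T\ge|U|/512$. ∎
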